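# A Short Extremal Proof of the gcd Criterion for Undersampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dynamical system is measured more and more slowly, its apparent causal graph may settle down or may keep changing. Danks and Plis (2013) showed that the outcome depends on the greatest common divisor of the loop lengths in each strongly connected component. Their proof, like the standard proofs of the corresponding facts about Boolean matrices, rests on a theorem about numerical semigroups. This paper gives a self-contained proof that needs neither that theorem nor Bézout's identity. The idea is to pick the undersampling rate at which a component connects the most pairs of variables. One short lemma then gives convergence of the whole graph, preservation of components, and formation of supercliques.

**Keywords:** Undersampling, time series, causal graphs, primitive digraphs

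## 1. Undersampling, Loop Lengths, and Convergence

If a system is observed only at every $u$-th timestep, then each apparent direct cause stands for a chain of $u$ true ones. The central result of Danks and Plis (2013), stated in three parts as their Theorems 2–4, describes what happens as $u$ grows. The apparent graph converges, and its components stay intact, precisely when the loop lengths in each component have gcd 1. In that case each component eventually acquires every possible edge.

For directed edges, these are classical facts about powers of Boolean matrices (Rosenblatt, 1957; see Kiefer and Ryzhikov, 2024, for a recent account). The usual proofs, including the short textbook proof for Markov chains (Levin and Peres, 2017, Proposition 1.7), build a chain of each prescribed large length. To do so they use the *coin lemma*: if a set of positive integers has gcd 1, then every large integer is a sum of its members, with repetition allowed. Butkovič et al. (2012) describe this lemma as basic to the subject.

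The proof given here compares different rates instead. Inserting a detour into a chain does not change its endpoints. So if we start at a rate that connects as many pairs as possible, adding the length of a suitable detour gives back exactly the same pairs. The resulting period must divide every loop length.

Section 2 fixes the definitions, Section 3 states the theorems, and Section 4 compares the argument with earlier ones. The proofs, which use no outside results, are in Appendix A.

## 2. Representing Undersampled Structures

We use the *compressed graphs* of Danks and Plis (2013). The true structure $\mathcal G^1$ is a directed graph on a finite set $\mathbf V$, with self-loops allowed. A *sequence* is a directed walk, so it may repeat nodes, and its *length* is its number of edges. Sequences lie in $\mathcal G^1$ unless stated otherwise. For $u\ge1$, the graph $\mathcal G^u$ on $\mathbf V$ has

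- $A\to B$ iff there is a sequence of length $u$ from $A$ to $B$;
- $A\leftrightarrow B$, for $A\neq B$, iff some node has sequences of the same length $k<u$ to $A$ and to $B$.

A *strongly connected component* (SCC) is a maximal set of nodes that can all reach one another along directed edges, where each node counts as reaching itself. A *simple loop* is a closed sequence of positive length that repeats no node except its endpoint. For an SCC $\mathbf S$ of $\mathcal G^1$, let $\mathcal L_{\mathbf S}$ be the set of lengths of its simple loops, and call $\mathbf S$ *cyclic* if $\mathcal L_{\mathbf S}\ne\emptyset$.¹ A set of nodes is a *superclique* if every node in it has a self-loop and every two distinct nodes in it are joined by $\to$, $\leftarrow$ and $\leftrightarrow$.

If a sequence shares a node with a closed sequence, we can *splice* the closed one into it at that node. The endpoints stay the same and the lengths add.

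> ¹ Any other SCC is a single node with no self-loop. It has no loop lengths, so the gcd condition does not apply to it. This reading is forced by Theorem 1 of Danks and Plis, which implies that acyclic graphs converge. Such nodes may occur anywhere in $\mathcal G^1$ below.

## 3. "Forward" Inference from a Single Rate

The following are Theorems 2, 3 and 4 of Danks and Plis (2013), in that order. The first concerns the entire graph, and we include a description of the limit.

**Theorem 1** *$\mathcal G^u$ is the same graph for all sufficiently large $u$ iff $\gcd(\mathcal L_{\mathbf S})=1$ for every cyclic SCC $\mathbf S$ of $\mathcal G^1$. The limit then has $A\to B$ iff some sequence from $A$ to $B$ visits a cyclic SCC.*

The other two concern one cyclic SCC $\mathbf S$ of $\mathcal G^1$ and assume nothing about the rest of the graph.

**Theorem 2** *$\mathbf S$ is an SCC of every $\mathcal G^u$ iff $\gcd(\mathcal L_{\mathbf S})=1$.*

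**Theorem 3** *If $\gcd(\mathcal L_{\mathbf S})=1$, then $\mathbf S$ is a superclique in $\mathcal G^u$ for all sufficiently large $u$.*

The hard direction of all three is Lemma 4 in the Appendix. It considers the set $E_n$ of ordered pairs joined by a sequence of length $n$ that visits $\mathbf S$, picks a largest such set, and asks when that set next appears. For example, if the only edges are $A\to B$ and $B\to A$, then $E_1$ is largest and recurs after two steps. If we add a self-loop at $A$, then $E_2$ contains all four pairs and recurs after one step.

## 4. Comparing the Arguments

The shortest earlier route to Lemma 4 that I know is the textbook one. Written out in full, it has four steps:

1. Splice loops to show that the lengths of the closed sequences at one node have gcd 1.
2. Prove or quote Bézout's identity, and separate its positive and negative terms to get closed sequences of lengths $k$ and $k+1$.
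3. Write each large $n=qk+r$ as $(q-r)k+r(k+1)$, checking that the coefficients are nonnegative.
4. Attach entry and exit paths for each pair of nodes, and take the largest of the resulting thresholds.

The present proof keeps the splice from step 1. It replaces steps 2–4 by the choice of a largest set and one elementary fact: a deterministic process that returns to its starting state does so only at multiples of its first return time. That fact is the only arithmetic needed beyond a subtraction. One threshold serves all pairs at once, including pairs outside $\mathbf S$, so Theorem 1 needs no case analysis of how components are linked. The coin lemma becomes a consequence, obtained by applying Lemma 4 to loops of the given lengths that share a single node.

Several ingredients come from earlier work. The closest in spirit is that of Schwarz (1965, 1970), who studies the powers of a relation as a finite cyclic semigroup. The densest power of a matrix was studied by Heap and Lynn (1966). Splicing into a sequence that touches every loop is standard, and is used by Danks and Plis (2013). Classifying long sequences by a component they visit is also standard (e.g., Kiefer and Ryzhikov, 2024, Lemma 4.2), as are the arguments for the two "only if" directions. The contribution here is to use maximality of $E_n$ in place of the coin lemma. I have not seen that argument elsewhere, though in so old a subject it could be folklore.

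## 5. Conclusion

The gcd criterion follows from looking at one well-chosen undersampling rate for each component. Like the three theorems themselves, the argument gives no numerical bound on that rate. Such bounds are a separate question, treated for components with a self-loop in Theorem 5 of Danks and Plis (2013).

## Appendix A. Proofs of theorems

**Observation.** If a closed sequence of positive length visits an SCC $\mathbf S$, then $\mathbf S$ is cyclic and $\gcd(\mathcal L_{\mathbf S})$ divides that length.

Indeed, the sequence stays inside $\mathbf S$. Either it is a simple loop, or it splits at a repeated node into two shorter closed sequences, to which induction applies.

**Lemma 4** *Let $\mathbf S$ be a cyclic SCC with $\gcd(\mathcal L_{\mathbf S})=1$. There is an $m\geq1$ such that, for all $A,B\in\mathbf V$, if some sequence from $A$ to $B$ visits $\mathbf S$, then $A\to B$ in $\mathcal G^u$ for every $u\ge m$.*

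**Proof** For $n\ge1$, let $E_n\subseteq\mathbf V\times\mathbf V$ be the set of endpoint pairs of the length-$n$ sequences that visit $\mathbf S$. The sequences of length $n+1$ that visit $\mathbf S$ are exactly those obtained from these by adding one edge at the start or at the end. So $E_n$ determines $E_{n+1}$, by a rule that does not depend on $n$.

Choose $m$ with $|E_m|$ as large as possible. Call a closed sequence of positive length a *tour* if it visits every node of $\mathbf S$. Tours exist because $\mathbf S$ is a cyclic SCC. A tour of length $c$ can be spliced into any sequence that visits $\mathbf S$, so $E_m\subseteq E_{m+c}$. By maximality,

$$E_{m+c}=E_m\qquad\text{for every tour length } c.$$

Let $p\ge1$ be least with $E_{m+p}=E_m$. The block $E_m,\dots,E_{m+p-1}$ then repeats forever and contains $E_m$ only once, so $p$ divides every tour length. Splicing a simple loop of length $\ell\in\mathcal L_{\mathbf S}$ into a tour of length $c$ gives a tour of length $c+\ell$, so $p$ divides $\ell$. Hence $p=1$, that is, $E_u=E_m$ for all $u\ge m$.

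Given a sequence from $A$ to $B$ that visits $\mathbf S$, splice in tours until its length is at least $m$. Then $(A,B)\in E_u$ for one $u\ge m$, and hence for all of them. ■

**Theorem 1** *$\mathcal G^u$ is the same graph for all sufficiently large $u$ iff $\gcd(\mathcal L_{\mathbf S})=1$ for every cyclic SCC $\mathbf S$ of $\mathcal G^1$. The limit then has $A\to B$ iff some sequence from $A$ to $B$ visits a cyclic SCC.*

**Proof** $\Rightarrow$) Let $A$ lie on a simple loop of length $\ell$ in $\mathbf S$. Then $A\to A$ in $\mathcal G^{k\ell}$ for all $k\geq1$, and so also in $\mathcal G^{k\ell+1}$ for large $k$. By the Observation, $\gcd(\mathcal L_{\mathbf S})$ divides both $k\ell$ and $k\ell+1$, so it is 1.

$\Leftarrow$) Let $u$ be at least $|\mathbf V|$ and at least the $m$ of Lemma 4 for each cyclic SCC. If $A\to B$ in $\mathcal G^u$, then the corresponding sequence of length $u$ repeats a node, so it visits a cyclic SCC. Conversely, if some sequence from $A$ to $B$ visits a cyclic SCC, then $A\to B$ in $\mathcal G^u$ by Lemma 4. So the directed edges are as stated, independently of $u$. By definition, the set of bidirected edges can only grow with $u$. Since $\mathbf V$ is finite, it too is eventually constant. ■

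**Theorem 2** *$\mathbf S$ is an SCC of every $\mathcal G^u$ iff $\gcd(\mathcal L_{\mathbf S})=1$.*

**Proof** $\Rightarrow$) Put $d=\gcd(\mathcal L_{\mathbf S})$, and take an edge $B\to A$ of $\mathcal G^1$ inside $\mathbf S$. Since $A$ reaches $B$ in $\mathcal G^d$, there is a sequence from $A$ to $B$ of length $kd$ for some $k\ge0$. Adding the edge gives a closed sequence of length $kd+1$, so $d=1$ by the Observation.

$\Leftarrow$) Fix $u$ and $A,B\in\mathbf S$. Lemma 4 gives a sequence of length $mu$ from $A$ to $B$. Cutting it into $m$ pieces of length $u$ shows that $A$ reaches $B$ in $\mathcal G^u$. So $\mathbf S$ lies within one SCC of $\mathcal G^u$. That SCC contains no other node, because reachability in $\mathcal G^u$ implies reachability in $\mathcal G^1$. ■

**Theorem 3** *If $\gcd(\mathcal L_{\mathbf S})=1$, then $\mathbf S$ is a superclique in $\mathcal G^u$ for all sufficiently large $u$.*

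**Proof** By Lemma 4, $A\to B$ in $\mathcal G^u$ for all $A,B\in\mathbf S$, equal or not, and all $u\ge m$. In particular, there are sequences of length $m$ from $A$ to both $A$ and $B$. Hence $A\leftrightarrow B$ in $\mathcal G^u$ whenever $A\ne B$ and $u>m$. ■
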